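# Generic global convergence of the constrained gentlest ascent dynamics for Bose–Einstein condensates: high indices on an interval and weak interactions at bounded energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xie and Yuan proved that the linearly stable steady states of their constrained gentlest ascent dynamics (CGAD) are nondegenerate constrained saddle points of the prescribed Morse index. In this paper, this local statement is strengthened to a global one for the real Gross–Pitaevskii energy, where the CGAD with equal relaxation parameters is a nonlocal parabolic system. On an interval with a bounded potential, let the index $k\ge1$ and the interaction coefficient $\beta$ satisfy $|\beta|\le c_*k^{1/4}/\log(k+1)$, where $c_*>0$ depends only on the potential. For any fixed $\beta$, this covers all but finitely many indices. It is shown that the index-$k$ excited state is unique up to sign and that every $H^1_0$ solution of the fully coupled CGAD is global. Moreover, the wave function converges exponentially to this state for an open dense set of initial data of full Gaussian measure. In dimensions $d\le3$, the same convergence is obtained below any given energy bound, provided that the $(k+1)$-th linear eigenvalue is simple and $|\beta|$ is small in terms of the trap, the index and the bound.

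**Keywords:** constrained saddle points, constrained gentlest ascent dynamics, global convergence, invariant cones, Bose–Einstein condensates, excited states

## 1. Introduction

Transition states and excited states are saddle points of an energy, often under constraints, and descent methods do not find them in a stable way. The gentlest ascent dynamics (GAD) of E and Zhou [6] reverses the force along an evolving approximation of the unstable direction. Constrained versions for any Morse index were proposed by Yin, Huang and Zhang [20] and by Liu, Xie and Yuan [13]. The latter version, called the CGAD, was applied to excited states of Bose–Einstein condensates (BECs), and more recently to dipolar BECs [22].

The main theorem of [13] (Theorem 4.2 there) characterizes the linearly stable steady states of the CGAD. They are the nondegenerate index-$k$ constrained saddle points with simple negative eigenvalues, together with their ordered unstable directions. Convergence was proved in [13] only locally, and only for an idealized dynamics that uses exact eigenvectors.

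The local theory has since been extended considerably. Hu and Grazioli [9] removed the simplicity assumption by working on a Grassmann bundle, and local convergence of discrete constrained schemes was proved in [5, 9]. Shi, Zhang, Zheng and Zhu [18] obtained asymptotic stability of the coupled unconstrained dynamics in explicit neighborhoods. Critical manifolds were treated in [14], and local stability and instability modulo symmetries in a Hilbert space in [12]. A parabolic formulation of the unconstrained dynamics was analyzed in [21].

These results do not describe the long-time behavior of trajectories that start far from a saddle point. Such a description needs assumptions on the energy, because Levitt and Ortner [11] showed that the GAD can be trapped away from all saddle points. For a quadratic energy on a finite-dimensional sphere, the CGAD with equal relaxation parameters is a continuous QR flow, whose global behavior is classical (see [3, 19]). We are not aware of a published global convergence theorem for the CGAD of a nonlinear partial differential equation.

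In this paper, we prove such a theorem for the Gross–Pitaevskii (GP) system used in [13, Section 5.2]. We treat two cases.

- On an interval, we allow all $H_0^1$ initial data and all $|\beta|\le c_*k^{1/4}/\log(k+1)$. The interaction may then be much larger than the low spectral gaps.
- In dimensions $d\le3$, we treat data below a given energy bound, for weak interactions and a simple target eigenvalue.

In both cases, the data that fail to reach the index-$k$ excited state lie in countably many Lipschitz hypersurfaces. Existence and nondegeneracy of this state are proved, not assumed.

The proof borrows three ideas. The passage from orthonormal frames to a linear equation is that of continuous QR methods [3, 4]. The operator in that equation is a symmetric relative of the operator in the $J$-method [1, 10]. The indefinite quadratic forms come from the theory of inertial manifolds [15, 17]. The new steps are an eventual $L^\infty$ bound that is independent of the initial data, and a comparison estimate for pairs of solutions. The comparison estimate shows that the unwanted trajectories are negligible without showing that they converge, so no Lyapunov function is needed.

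Section 2 fixes the notation. Section 3 states the main theorem and reformulates the CGAD. Section 4 contains the cone estimates and the a priori bounds, and Section 5 proves the theorem. Section 6 discusses what remains open. Two technical lemmas are proved in the appendices.

## 2. Excited states and Morse indices

Let $d\in\{1,2,3\}$. We assume that either $U\subset\mathbb R^d$ is a bounded Lipschitz domain and $0\le V\in L^\infty(U)$, or $U=\mathbb R^d$ and $V\ge0$ is continuous with $V(\mathbf x)\to\infty$ as $|\mathbf x|\to\infty$. All functions are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(U)$, and $\|\cdot\|$ also for the operator norm.

Let $A=-\frac12\Delta+V$, with Dirichlet conditions if $U$ is bounded. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $e_1,e_2,\dots$. The energy space $\mathcal H=D(A^{1/2})$, with $\|u\|_{\mathcal H}^2=\langle Au,u\rangle$, embeds in $L^6(U)$. The GP energy and the constraint manifold are
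$$E(\phi)=\langle A\phi,\phi\rangle+\frac\beta2\int_U\phi^4,\qquad S=\{\phi\in\mathcal H:\|\phi\|=1\}.$$

**Definition 2.1.** A *stationary state* is a solution $\psi\in S$ of $A\psi+\beta\psi^3=\mu(\psi)\psi$, where $\mu(\psi)=\langle A\psi+\beta\psi^3,\psi\rangle$. Its projected Hessian $\hat H(\psi)$ is the compression of $2(A+3\beta\psi^2-\mu(\psi))$ to $\psi^\perp$. The state is *nondegenerate* if $\hat H(\psi)$ has trivial kernel. It is an *index-$k$ excited state* if $\hat H(\psi)$ has exactly $k\ge1$ negative eigenvalues, counted with multiplicity. The corresponding eigenfunctions span its *unstable subspace*.

If $\lambda_j<\lambda_{j+1}$, we call $(\lambda_j,\lambda_{j+1})$ *gap $j$* and denote its midpoint by $\vartheta_j$. Gap $0$ is $(-\infty,\lambda_1)$. Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_j\}$, with $\Pi_0=0$, and let $Q_j=I-\Pi_j$.

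For $U=(0,1)$, the eigenvalues are simple, $\lambda_j=\pi^2j^2/2+O(1)$, and the eigenfunctions are uniformly bounded [16, Chapter 2]. Hence
$$c_0j\le\lambda_{j+1}-\lambda_j\le Cj,\qquad \|e_j\|_\infty\le C,\qquad \|\Pi_ju\|_\infty\le C\sqrt j\,\|u\|,\tag{2.1}$$
with positive constants that depend only on $V$.

## 3. The constrained gentlest ascent dynamics

### 3.1. The CGAD for BECs and the main theorem

With all relaxation parameters equal to $2$, the index-$k$ CGAD of [13, Section 5.2] is
$$\begin{aligned}
\partial_t\phi&=-A\phi-\beta\phi^3+\mu(\phi)\phi+2\sum_{j=1}^k\langle A\phi+\beta\phi^3,v_j\rangle v_j,\\
\partial_tv_i&=-(A+3\beta\phi^2)v_i+2\beta\langle\phi^3,v_i\rangle\phi+\sum_{j=1}^i(2-\delta_{ij})\langle(A+3\beta\phi^2)v_i,v_j\rangle v_j,
\end{aligned}\tag{3.1}$$
for $i=1,\dots,k$. Its phase space is the manifold $\mathcal F$ of $L^2$-orthonormal frames $w=(v_1,\dots,v_k,\phi)\in\mathcal H^{k+1}$. Note that $\phi$ is placed last.

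We describe initial data by linearly independent tuples $p\in\mathcal H^{k+1}$. The *solution issued from $p$* is the solution with $w(0)=\mathrm{GS}(p)$, the Gram–Schmidt orthonormalization of $p$. Set
$$\Lambda(p)=\max\{\langle Au,u\rangle:u\in\operatorname{span}p,\ \|u\|=1\}.$$
A subset of $\mathcal H^{k+1}$ is called *negligible* if it is covered by countably many Lipschitz hypersurfaces, that is, graphs of Lipschitz functions over closed hyperplanes.

**Theorem 3.1.** *There are positive constants $c_*=c_*(V)$ and $\beta_*=\beta_*(U,V,k,R)$ with the following property. Let $k\ge1$, and assume one of the following.*

- ***Case I.*** *$U=(0,1)$ and $|\beta|\le c_*k^{1/4}/\log(k+1)$. Here $\mathcal O$ denotes the set of all linearly independent $p\in\mathcal H^{k+1}$.*
- ***Case II.*** *$d\le3$, $\lambda_k<\lambda_{k+1}<\lambda_{k+2}$, $R>\lambda_{k+1}$ and $|\beta|\le\beta_*$. Here $\mathcal O$ denotes the set of linearly independent $p$ with $\Lambda(p)<R$.*

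*Put $\omega=\frac12\min\{\lambda_{k+1}-\lambda_k,\lambda_{k+2}-\lambda_{k+1}\}$. Then the following hold.*

*(a) Every solution of (3.1) issued from $\mathcal O$ is global and bounded in $\mathcal H^{k+1}$.*

*(b) There is a nondegenerate index-$k$ excited state $\phi_k$. In Case I, it has exactly $k$ zeros in $(0,1)$, and $\pm\phi_k$ are the only index-$k$ excited states. In Case II, every index-$k$ excited state $\psi$ with $\langle A\psi,\psi\rangle\le R$ equals $\pm\phi_k$.*

*(c) There is an open set $\mathcal G\subset\mathcal O$, containing $(e_1,\dots,e_{k+1})$, such that $\mathcal O\setminus\mathcal G$ is negligible and every solution issued from $\mathcal G$ converges in $\mathcal H^{k+1}$ to a steady state $(v_1^*,\dots,v_k^*,\pm\phi_k)$. The $v_i^*$ are eigenfunctions of $\hat H(\phi_k)$ that span its unstable subspace, and*
$$\|\phi(t)\mp\phi_k\|=O(e^{-\omega t}).$$

**Remark 3.2.** Negligible sets are meager, so $\mathcal G$ is dense in $\mathcal O$. They are also null for every nondegenerate Gaussian measure on $\mathcal H^{k+1}$. Indeed, for an open set of directions, a Lipschitz hypersurface meets each line at most once. One of these directions lies in the Cameron–Martin space, and the conditional measures on the corresponding lines have no atoms. In Case I, a Gaussian initial guess therefore succeeds with probability one.

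### 3.2. Reformulation as a linear equation

For $\phi\in\mathcal H$, define the symmetric operators
$$K(\phi)u=\beta\big(3\phi^2u-2\langle\phi,u\rangle\phi^3-2\langle\phi^3,u\rangle\phi\big),\qquad B(\phi)=A+K(\phi).$$
For $\phi\in S$ and $v\perp\phi$, we have
$$B(\phi)\phi=A\phi+\beta\phi^3-2\beta\|\phi\|_{L^4}^4\phi,\qquad B(\phi)v=(A+3\beta\phi^2)v-2\beta\langle\phi^3,v\rangle\phi.\tag{3.2}$$
Thus, on $\mathcal F$, the system (3.1) coincides with
$$\dot w_i=-B(\phi)w_i+\sum_{j=1}^i(2-\delta_{ij})\langle B(\phi)w_i,w_j\rangle w_j,\qquad 1\le i\le k+1,\quad\phi=w_{k+1}.\tag{3.3}$$
The next lemma is proved in Appendix A.

**Lemma 3.3.**

*(a) The system (3.3) generates a local semiflow of $C^1$ maps $\Phi_t$ on $\mathcal F$. A solution that stays bounded in $\mathcal H^{k+1}$ is global and has a precompact orbit.*

*(b) Along any solution, $w(t)=\mathrm{GS}(z_1(t),\dots,z_{k+1}(t))$, where the $z_i(t)$ are linearly independent for each $t$ and solve*
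$$\dot z=-B(\phi(t))z.\tag{3.4}$$

*(c) Wherever $\Phi_T\circ\mathrm{GS}$ is defined, its derivative has dense range in the tangent space of $\mathcal F$.*

We associate with each solution $w$ two spaces of solutions of (3.4):
$$X=\operatorname{span}\{z_1,\dots,z_k\}\subset Y=\operatorname{span}\{z_1,\dots,z_{k+1}\}.$$
For $Z\in\{X,Y\}$, let $Z(t)$ be the space of values at time $t$, and let $P_Z(t)$ be the orthogonal projection onto it. Then $\phi\otimes\phi=P_Y-P_X$.

To treat both cases together, put $\|\cdot\|_*=\|\cdot\|_\infty$ in Case I and $\|\cdot\|_*=\|\cdot\|_{\mathcal H}$ in Case II. Until Section 5, constants $C$ depend only on $U$ and $V$.

**Lemma 3.4.** *Let $M\ge1$ and $\phi,\tilde\phi\in S$ with $\|\phi\|_*,\|\tilde\phi\|_*\le M$. Set $L(M)=32|\beta|M$ in Case I and $L(M)=C|\beta|M^2$ in Case II. Then, for $u,y\in\mathcal H$,*
$$|\langle K(\phi)u,y\rangle|\le L(M)\|u\|_*\|y\|_*,\tag{3.5}$$
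$$|\langle(K(\phi)-K(\tilde\phi))u,y\rangle|\le L(M)\,\|\phi\otimes\phi-\tilde\phi\otimes\tilde\phi\|\,\|u\|_*\|y\|_*.\tag{3.6}$$
*The bound (3.5) also holds for multiplication by $\beta\phi^2$. Moreover, $\|K(\phi)\|\le7|\beta|M^2$ in Case I, and $\|K(\phi)u\|\le C|\beta|M^3\|u\|_{\mathcal H}$ in Case II.*

*Proof.* Since $K$ is even, we may choose the sign of $\tilde\phi$ so that $\|\phi-\tilde\phi\|\le\sqrt2\,\|\phi\otimes\phi-\tilde\phi\otimes\tilde\phi\|$. In Case I, we use
$$\|\phi^3\|_{L^1}\le M,\quad\|\phi^3\|\le M^2,\quad\|\phi^2-\tilde\phi^2\|_{L^1}\le2\|\phi-\tilde\phi\|,\quad\|\phi^3-\tilde\phi^3\|_{L^1}\le3M\|\phi-\tilde\phi\|.$$
These give the operator bound, the constant $7|\beta|M$ in (3.5), and the constant $22\sqrt2|\beta|M$ in (3.6).

In Case II, we apply Hölder's inequality with exponents $(2,6,6,6)$ to each quartic integral. The factor placed in $L^2$ is $\phi$ for (3.5) and $\phi-\tilde\phi$ for (3.6). The last bound follows from $\|\phi^2u\|\le\|\phi\|_{L^6}^2\|u\|_{L^6}$. ∎

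## 4. Invariant cones and a priori estimates

### 4.1. A cone inequality

For $\theta$ outside the spectrum of $A$, set
$$\|u\|_\theta^2=\sum_j|\lambda_j-\theta|\,\langle u,e_j\rangle^2,\qquad s(\theta)=\sup_{0\ne u\in\mathcal H}\frac{\|u\|_*^2}{\|u\|_\theta^2}<\infty.$$
In Case I, the Cauchy–Schwarz inequality gives $s(\theta)\le C\sum_i|\lambda_i-\theta|^{-1}$. Also, (2.1) gives $|\lambda_i-\lambda_l|\ge|i^2-l^2|/C$. Therefore
$$s(\theta)\le\frac C{\operatorname{dist}(\theta,\{\lambda_j,\lambda_{j+1}\})}+\frac{C\log(j+1)}j\qquad\text{for $\theta$ in gap }j\ge1.\tag{4.1}$$
In particular, $s(\vartheta_j)\le C\log(j+1)/j$.

**Lemma 4.1.** *Let $\theta$ lie in gap $j$, and write $\Pi=\Pi_j$, $Q=Q_j$. Suppose that $\|\phi(t)\|_*\le M$ on a time interval and that $L(M)s(\theta)\le\eta$, where $0<\eta\le1/8$. Let $\dot r=-B(\phi)r+f$, with $|\langle f(t),u\rangle|\le F(t)\|u\|_*$ for all $u\in\mathcal H$. Then, for $(\alpha,\gamma)\in\{(1,1),(\eta^2,1),(1,\eta^2)\}$,*
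$$\frac d{dt}\Big[e^{2\theta t}\big(\alpha\|\Pi r\|^2-\gamma\|Qr\|^2\big)\Big]\ge e^{2\theta t}\Big(\frac\alpha2\|\Pi r\|_\theta^2+\frac\gamma2\|Qr\|_\theta^2-4s(\theta)F^2\Big).\tag{4.2}$$

*Proof.* Put $x=\|\Pi r\|_\theta$, $y=\|Qr\|_\theta$ and $W=\alpha x^2+\gamma y^2$. The left side of (4.2) equals
$$2e^{2\theta t}\big(W+\langle f-Kr,\alpha\Pi r-\gamma Qr\rangle\big).$$
By the symmetry of $K$, (3.5) and $\eta|\alpha-\gamma|\le\sqrt{\alpha\gamma}$,
$$|\langle Kr,\alpha\Pi r-\gamma Qr\rangle|\le\eta W+\eta|\alpha-\gamma|xy\le\tfrac58W.$$
The term with $f$ is bounded by $F\sqrt{s(\theta)W}\le W/8+2s(\theta)F^2$. ∎

**Lemma 4.2.** *Assume the hypotheses on $\theta$ and $\phi$ in Lemma 4.1 for all $t\ge0$. Let $Z\in\{X,Y\}$, and set*
$$Z^f=\{z\in Z:e^{\theta t}\|z(t)\|\to0\},\qquad\mathcal C=\{u:\|Qu\|\le\eta\|\Pi u\|\}.$$

*(a) If $z\in Z^f$, then $\|\Pi z(t)\|\le\eta\|Qz(t)\|$ for all $t\ge0$.*

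*(b) The cone $\mathcal C$ is forward invariant for (3.4). Every complement $Z^s$ of $Z^f$ in $Z$ satisfies $Z^s(t)\subset\mathcal C$ for large $t$. In particular, $\dim Z^s\le j$.*

*(c) At any time with $Z^s(t)\subset\mathcal C$, the decomposition $z=z_s+z_f$ satisfies*
$$\|z_s\|+\|z_f\|\le2\|z\|,\qquad\|\Pi z-z_s\|\le2\eta\|z\|,\qquad\|[P_Z,\Pi]\|\le2\eta.\tag{4.3}$$

*Proof.* For $r=z\in Z$, the three bracketed quantities in (4.2) are nondecreasing. This gives the invariance of $\mathcal C$. If $z\in Z^f$, the quantity with weights $(1,\eta^2)$ tends to $0$, so it is nonpositive. This proves (a).

Suppose that the quantity with weights $(\eta^2,1)$ is never positive. Then (4.2) gives $\int_0^\infty e^{2\theta t}\|z\|_\theta^2\,dt<\infty$. All three quantities tend to $0$ along a sequence, and hence as $t\to\infty$ by monotonicity. It follows that $z\in Z^f$.

Consequently, each nonzero $z\in Z^s$ satisfies $\|Qz\|<\eta\|\Pi z\|$ from some time on. Compactness of the unit sphere of $Z^s$ makes this time uniform. Then $\Pi$ is injective on $Z^s(t)$, and (b) follows.

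For (c), we have $|\langle z_s,z_f\rangle|\le2\eta\|z_s\|\|z_f\|$, which gives the first bound. The second follows from $\Pi z-z_s=\Pi z_f-Qz_s$. The third follows from the second, since $\|[P_Z,\Pi]\|=\|(I-P_Z)\Pi P_Z\|$. ∎

### 4.2. Bounds for the solutions

**Lemma 4.3.** *Let $\theta>0$ lie in gap $j$, and put $S_\theta=\{u\in S:\langle Au,u\rangle\le2\theta\}$. Let $M\ge1$ bound $\|\cdot\|_*$ on $S_\theta$. Suppose that $L(M)s(\theta)\le1/8$ and that $\|K(\phi)u\|\le\theta/2$ for all $\phi,u\in S_\theta$. If $\Lambda(w(0))\le\theta/2$, then the solution is global, and for all $t\ge0$ and $z\in Y$,*
$$\Lambda(w(t))<2\theta,\qquad\|Q_jz(t)\|\le\|\Pi_jz(t)\|.$$

*Proof.* The second inequality holds at $t=0$, because $\theta\|Q_jz\|^2\le\langle Az,z\rangle\le\frac\theta2\|z\|^2$ there. By (4.2), it persists as long as $\Lambda\le2\theta$.

Suppose that $\Lambda$ first reaches $2\theta$ at $t_1$. Choose $z\in Y$ with $\|z(t_1)\|=1$ whose quotient $\kappa=\langle Az,z\rangle/\|z\|^2$ equals $2\theta$ at $t_1$. Then $\dot\kappa(t_1)\ge0$. However, $\|\Pi_jz(t_1)\|^2\ge1/2$, so at $t_1$
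$$\dot\kappa=-2\|(A-2\theta)z\|^2-2\langle(A-2\theta)z,Kz\rangle\le-\|(A-2\theta)z\|^2+\|Kz\|^2\le-\frac{\theta^2}2+\frac{\theta^2}4<0.$$
This contradiction and Lemma 3.3(a) complete the proof. ∎

In Case I, take $\theta=\vartheta_j$, which is comparable to $j^2$. Since $\|u\|_\infty^2\le\|u\|\|u'\|$ on $H^1_0$, we may take $M=C\sqrt j$. By Lemma 3.4 and (4.1), there is $c_1=c_1(V)>0$ such that Lemma 4.3 applies whenever
$$|\beta|\log(j+1)\le c_1\sqrt j\quad\text{and}\quad\Lambda(w(0))\le\vartheta_j/2.\tag{4.4}$$
These conditions hold for all large $j$, so every solution is global and bounded. The next bound is independent of the initial data.

**Lemma 4.4.** *There is $C_0=C_0(V)\ge1$ such that, in Case I with $c_*$ small enough, every solution satisfies*
$$\limsup_{t\to\infty}\|\phi(t)\|_\infty<C_0k^{1/4}.$$

*Proof.* Let $m\in[1,\infty)$ be this upper limit. After a time shift, $\|\phi(t)\|_\infty\le2m$ for $t\ge0$. By precompactness, $\phi(t)$ has a limit point $\psi\in S$ as $t\to\infty$ with $\|\psi\|_\infty=m$. Put
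$$\bar\beta=\frac{c_*k^{1/4}}{\log(k+1)},\qquad\eta_j=C\bar\beta m\,\frac{\log(j+1)}j,$$
where $C$ is chosen so that $\eta_j\ge L(2m)s(\vartheta_j)$.

If $\eta_j\le1/8$, then (4.3) for $X$ and $Y$ gives $\|\Pi_j\psi\|\|Q_j\psi\|=\|[\psi\otimes\psi,\Pi_j]\|\le4\eta_j$. Hence
$$\min\{\|\Pi_j\psi\|,\|Q_j\psi\|\}\le8\eta_j\qquad\text{for all }j\ge1,$$
since the inequality is trivial when $\eta_j>1/8$.

Let $n=\lceil\sqrt k\rceil$, and let $i$ be the least $j\ge n$ with $\|Q_j\psi\|\le\|\Pi_j\psi\|$. Then $\|Q_j\psi\|\le8\eta_j$ for all $j\ge i$. By (2.1),
$$\|Q_i\psi\|_\infty\le\sum_{l\ge0}\|\Pi_{2^{l+1}i}Q_{2^li}\psi\|_\infty\le C\sum_{l\ge0}\sqrt{2^li}\;\eta_{2^li}\le C\sqrt i\,\eta_i.$$
If $i=n$, then $\|\Pi_i\psi\|_\infty\le C\sqrt n$. If $i>n$, then $\|\Pi_{i-1}\psi\|\le8\eta_{i-1}$, so that $\|\Pi_i\psi\|_\infty\le C+C\sqrt{i-1}\,\eta_{i-1}$. Since $\sqrt j\,\eta_j\le C\sqrt n\,\eta_n$ for $j\ge n$, both cases give
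$$m\le C\sqrt n+C\sqrt n\,\eta_n\le Ck^{1/4}+Cc_*m.$$
The last term is absorbed once $Cc_*\le1/2$. ∎

### 4.3. Admissible levels

We fix an absolute constant $\varepsilon\in(0,1/8]$, whose size is determined in Section 5. The constants $c_*$ and $\beta_*$ are chosen after $\varepsilon$. The following lemma is proved in Appendix B.

**Lemma 4.5.** *Let $c_*$, respectively $\beta_*$, be small enough. There are $M_0\ge1$ and a set $\mathcal J$ of positive gap indices, containing $k$ and $k+1$, with the properties below. In Case I, $M_0=C_0k^{1/4}$, and in Case II, $M_0^2\ge R$. Call a level $\theta$* admissible *if $L(M_0)s(\theta)\le\varepsilon$. For $j\in\mathcal J$, let $j^-$ be its predecessor in $\mathcal J\cup\{0\}$.*

*(a) The levels $\vartheta_j$, $j\in\mathcal J$, are admissible. So are $\lambda_j+\omega/2$ and $\lambda_j+3\omega/2$ for $j=k,k+1$.*

*(b) Every solution issued from $\mathcal O$ is global and bounded. It satisfies $\|\phi(t)\|_*\le M_0$ for large $t$ in Case I, and for all $t$ in Case II. For some $j\in\mathcal J$, it satisfies $\|Q_jz(t)\|\le\|\Pi_jz(t)\|$ for all $z\in Y$ and $t\ge0$.*

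*(c) Let $a,b\in\mathcal J$ with $b<a$ and $a\ge k+1$. There are $\rho>0$, levels $\theta_1,\theta_2$ in gap $a^-$, and a level $\theta_3$ in gap $a$, such that $\theta_1-\rho$ lies in gap $b^-$, both $\theta_2-\rho$ and $\theta_3-\rho$ lie in gap $b$, and all six levels are admissible.*

Part (b) contains Theorem 3.1(a).

## 5. Global convergence

Consider a global solution with $\|\phi(t)\|_*\le M_0$ for large $t$. After a time shift, Lemma 4.2 applies with $\eta=\varepsilon$ at every admissible level. We denote the cone for gap $j$ by $\mathcal C_j$.

By Lemma 4.2(a) and (b), the space $Z^f$ is the same for all admissible levels in gap $j$. We denote it by $Z^f_j$ and set
$$n_Z(j)=\dim Z-\dim Z_j^f\le j.$$
We say that $Z$ is *split at gap $j$* if $Z_j^f$ has a complement $Z_j^s$ with $Z^s_j(0)\subset\mathcal C_j$. This holds after any sufficiently large time shift.

**Definition 5.1.** Such a solution is *regular* if $n_X(k)=k$ and $n_Y(k+1)=k+1$. Otherwise it is *exceptional*. The set $\mathcal G$ consists of those $p\in\mathcal O$ whose solution is regular.

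### 5.1. Comparison of two solutions

Let $w$ and $\tilde w$ be two solutions with $\|\phi(t)\|_*,\|\tilde\phi(t)\|_*\le M_0$ for all $t\ge0$. Objects that belong to $\tilde w$ carry a tilde. Put
$$D(t)=\|P_X(t)-\tilde P_X(t)\|+\|P_Y(t)-\tilde P_Y(t)\|\le2.$$
Since $Z$ and $\tilde Z$ have the same finite dimension,
$$\|P_Z(t)-\tilde P_Z(t)\|=\max\{\operatorname{dist}(u,\tilde Z(t)):u\in Z(t),\ \|u\|=1\}.\tag{5.1}$$

**Lemma 5.2.** *Let $Z\in\{X,Y\}$ and $\rho\in\mathbb R$. Let $\theta$ and $\theta-\rho$ be admissible levels in gaps $i$ and $j$, respectively. Let $z\in Z$ with $z(0)\in\mathcal C_i$. The following hold with an absolute constant $C$.*

*(a) Suppose that $\tilde Z(0)$ has a $j$-dimensional subspace contained in $\mathcal C_j$, and that $D(\tau)\le Ne^{\rho\tau}$ for $0\le\tau\le t$. Then*
$$\operatorname{dist}(z(t),\tilde Z(t))\le C(D(0)+\varepsilon N)e^{\rho t}\|z(t)\|.$$

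*(b) Suppose that $\rho>0$, that $D(\tau)\le Ne^{\rho\tau}$ for all $\tau\ge0$, and that $\tilde Z$ is split at gap $j$. Suppose also that $e^{\hat\theta t}\|z(t)\|\to0$ for an admissible level $\hat\theta$ such that $\hat\theta-\rho$ is admissible and lies in gap $j$. Then there is $\tilde z\in\tilde Z$ such that $r=z-\tilde z$ satisfies*
$$\|r(t)\|\le C(D(0)+\varepsilon N)e^{\rho t}\|z(t)\|\quad(t\ge0),\qquad\|\Pi_jr(0)\|\le C\varepsilon(D(0)+N)\|z(0)\|.$$

*Proof.* For any $\tilde z\in\tilde Z$, the difference $r=z-\tilde z$ solves $\dot r=-B(\tilde\phi)r+f$ with $f=(K(\tilde\phi)-K(\phi))z$. By (3.6), we may take $F=L(M_0)Ne^{\rho t}\|z\|_*$. The forcing term of (4.2) at the level $\theta-\rho$ then satisfies
$$4s(\theta-\rho)e^{2(\theta-\rho)t}F^2\le4\varepsilon^2N^2e^{2\theta t}\|z\|_\theta^2.\tag{5.2}$$

On any cone $\mathcal C_l$, we have $\|\Pi_lu\|^2-\|Q_lu\|^2\ge\frac12\|u\|^2$. Hence (4.2) for $z$, with weights $(1,1)$, gives
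$$\|z(0)\|^2+\int_0^te^{2\theta\tau}\|z\|_\theta^2\,d\tau\le2e^{2\theta t}\|z(t)\|^2.\tag{5.3}$$

In part (a), let $\tilde Z^s$ be the space of solutions that start in the given subspace. In part (b), let $\tilde Z^s=\tilde Z^s_j$. Let $\tilde z_0\in\tilde Z$ have initial value $\tilde P_Z(0)z(0)$. We take $\tilde z=\tilde z_0-u$, where $u\in\tilde Z^s$ is chosen below.

Then $r(0)=r_0+u(0)$ with $\|r_0\|\le D(0)\|z(0)\|$. For every choice of $u$,
$$\|Q_jr(0)\|^2-\|\Pi_jr(0)\|^2\le-\tfrac12\|u(0)\|^2+2\|u(0)\|\|r_0\|+\|r_0\|^2\le3\|r_0\|^2.$$
We integrate (4.2) for $r$ over $[0,t]$, at the level $\theta-\rho$ and with weights $(1,1)$. By (5.2) and (5.3),
$$\|Q_jr(t)\|^2-\|\Pi_jr(t)\|^2\le\big(6D(0)^2+8\varepsilon^2N^2\big)e^{2\rho t}\|z(t)\|^2.\tag{5.4}$$

(a) The space $\tilde Z^s(t)$ lies in $\mathcal C_j$ and has dimension $j$, so $\Pi_j$ maps it onto the range of $\Pi_j$. Choose $u$ so that $\Pi_jr(t)=0$. Then (5.4) is the claim.

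(b) Choose $u$ so that $\tilde z\in\tilde Z_j^f$. Since $\rho>0$, we then have $e^{(\hat\theta-\rho)t}\|r(t)\|\to0$. Integrating (4.2) for $z$ over $[t,\infty)$ gives
$$\int_t^\infty e^{2\hat\theta\tau}\|z\|_{\hat\theta}^2\,d\tau\le2e^{2\hat\theta t}\|z(t)\|^2.$$
Next we integrate (4.2) for $r$ over $[t,\infty)$, at the level $\hat\theta-\rho$ and with weights $(1,\varepsilon^2)$. By (5.2) with $\hat\theta$ in place of $\theta$,
$$\|\Pi_jr(t)\|^2-\varepsilon^2\|Q_jr(t)\|^2\le8\varepsilon^2N^2e^{2\rho t}\|z(t)\|^2.\tag{5.5}$$
The sum of (5.4) and (5.5) bounds $\|Q_jr(t)\|$. Inserting this bound in (5.5) gives both assertions. ∎

### 5.2. Convergence of regular solutions

We first identify the stationary states of index $k$.

**Lemma 5.3.** *Let $\psi$ be a stationary state with $\|\psi\|_*\le M_0$. For $j=k,k+1$, the operator $B(\psi)$ has exactly $j$ eigenvalues below $\vartheta_j$. An eigenfunction $u$ belongs to one of them if and only if $\|\Pi_ju\|>\|Q_ju\|$. Moreover, $\psi$ has index $k$ if and only if it is the $(k+1)$-th eigenfunction of $B(\psi)$. In that case, $\psi$ is nondegenerate, the first $k$ eigenfunctions of $B(\psi)$ span its unstable subspace, and $\psi$ is the $(k+1)$-th eigenfunction of $A+\beta\psi^2$.*

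*Proof.* Let $W$ be $B(\psi)$ or $A+\beta\psi^2$. Both are self-adjoint on $D(A)$ with compact resolvent. By (3.5),
$$\langle(W-\vartheta_j)u,Q_ju-\Pi_ju\rangle\ge(1-\varepsilon)\|u\|_{\vartheta_j}^2.$$
Thus $\vartheta_j$ is not an eigenvalue of $W$, and the stated criterion for eigenfunctions holds. Also, the form of $W-\vartheta_j$ is negative on the range of $\Pi_j$ and positive on the range of $Q_j$. By the min-max principle, $W$ has exactly $j$ eigenvalues below $\vartheta_j$.

By (3.2), $\psi$ is an eigenfunction of both operators. The criterion shows that its eigenvalue for $B(\psi)$ lies on the same side of $\vartheta_j$ as $\mu=\mu(\psi)$. Furthermore, $\hat H(\psi)=2(B(\psi)-\mu)$ on $\psi^\perp$.

If $\mu<\vartheta_k$, the index is therefore at most $k-1$. If $\mu>\vartheta_{k+1}$, it is at least $k+1$. If $\vartheta_k<\mu<\vartheta_{k+1}$, the restriction of $B(\psi)$ to $\psi^\perp$ has $k$ eigenvalues below $\vartheta_k$ and all others above $\vartheta_{k+1}$. The assertions follow. ∎

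**Lemma 5.4.** *The set $\mathcal G$ is open and contains $(e_1,\dots,e_{k+1})$. Theorem 3.1(b) holds, and the solutions issued from $\mathcal G$ converge as stated in Theorem 3.1(c).*

*Proof. Step 1: a sufficient condition for regularity.* Suppose that a solution issued from $\mathcal O$ satisfies, at some time $T$,
$$\|\Pi_ku\|>\|Q_ku\|\ \text{ on }X(T)\setminus\{0\},\qquad\|\Pi_{k+1}u\|>\|Q_{k+1}u\|\ \text{ on }Y(T)\setminus\{0\}.\tag{5.6}$$
In Case I, suppose in addition that
$$\Lambda(w(T))<\lambda_{k+2}+7|\beta|M_0^2.\tag{5.7}$$
We claim that (5.6) persists for $t\ge T$. By Lemma 4.2(a), the solution is then regular.

In Case II, the claim follows from (4.2), because $\|\phi\|_*\le M_0$ at all times.

In Case I, with constants depending only on $V$, the right side of (5.7) is at most $Ck^2$. For small $c_*$, condition (4.4) therefore holds at time $T$ with some $j\in[k,Ck]$. Lemma 4.3 gives $\|\phi(t)\|_\infty\le C\sqrt k$ for $t\ge T$. For $l=k,k+1$ and small $c_*$,
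$$L(C\sqrt k)s(\vartheta_l)\le C|\beta|\log(k+1)/\sqrt k\le1/8,$$
so (4.2) again gives the claim. Taking $T=0$ shows that $(e_1,\dots,e_{k+1})\in\mathcal G$.

*Step 2: contraction.* Take two regular solutions. After time shifts, both satisfy $\|\phi\|_*\le M_0$, $X(t)\subset\mathcal C_k$ and $Y(t)\subset\mathcal C_{k+1}$ for $t\ge0$. Apply Lemma 5.2(a) with
$$\rho=-\omega,\qquad i=j=\dim Z,\qquad\theta=\lambda_j+\omega/2.$$
By (5.1), the number $N=\max_{0\le\tau\le t}e^{\omega\tau}D(\tau)$ satisfies $N\le C(D(0)+\varepsilon N)$ with an absolute constant $C$. We require $C\varepsilon\le1/2$, and obtain
$$D(t)\le2CD(0)e^{-\omega t}.\tag{5.8}$$

Applying (5.8) to a solution and its time shifts shows that $P_X(t)$ and $P_Y(t)$ converge at the rate $e^{-\omega t}$. The limits are projections onto spaces $X_*\subset Y_*$. By (5.8) again, these spaces are the same for all regular solutions. Let $\phi_k$ be a unit vector in $Y_*\cap X_*^\perp$. Since $\phi(t)$ is continuous, $\|\phi(t)\mp\phi_k\|=O(e^{-\omega t})$ for a fixed sign.

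*Step 3: the limit.* The orbit issued from a point of $\mathcal G$ is precompact. Hence $\|\phi_k\|_*\le M_0$, and the solution through any limit point has $X(t)\equiv X_*$ and $Y(t)\equiv Y_*$. By (3.4), both spaces lie in $D(A)$ and are invariant under $B_*=B(\phi_k)$. Thus $\phi_k$ is an eigenfunction of $B_*$, and it is stationary by (3.2).

Since $X_*\subset\mathcal C_k$ and $Y_*\subset\mathcal C_{k+1}$, Lemma 5.3 shows that these spaces are spanned by the first $k$ and the first $k+1$ eigenfunctions of $B_*$. Therefore $\phi_k$ is nondegenerate of index $k$, with unstable subspace $X_*$. In Case I, it has $k$ interior zeros by Sturm's oscillation theorem for $A+\beta\phi_k^2$.

*Step 4: uniqueness.* Any stationary state $\psi$, preceded by $k$ orthonormal eigenfunctions of $B(\psi)$ in $\psi^\perp$, is a steady state of (3.3). In Case I, Lemma 4.4 thus gives $\|\psi\|_*\le M_0$. In Case II, this bound follows from $\langle A\psi,\psi\rangle\le R$.

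If $\psi$ has index $k$, take the first $k$ eigenfunctions of $B(\psi)$. The resulting steady state is regular by Lemma 5.3, so $\psi=\pm\phi_k$ by Step 2.

*Step 5: convergence of the directions.* Consider a solution issued from $\mathcal G$, and let $P_*$ be the projection onto $X_*$. For $z\in X$, put $\zeta=P_*z$. For large $t$, this identifies $X(t)$ with $X_*$, and $z=\zeta+O(e^{-\omega t})\|\zeta\|$. Since the orbit is bounded, $\|z(t)\|_*/\|z(t)\|$ is bounded. By (3.6), $\zeta$ therefore solves a linear system
$$\dot\zeta=-\big(B_*+O(e^{-\omega t})\big)\zeta\quad\text{in }X_*.$$
Levinson's theorem [7, Theorem 1.3.1] states that an integrable perturbation of a system with a constant real diagonal matrix $\mathsf D$ has a fundamental matrix $(I+o(1))e^{t\mathsf D}$. Hence $z_i(t)=(I+o(1))e^{-tB_*}\zeta_i$ for a basis $\zeta_1,\dots,\zeta_k$ of $X_*$.

Let $f_i$ be the nonzero spectral component of $\zeta_i$ with the lowest eigenvalue, and call that eigenvalue $\nu_i$. By Gaussian elimination, we may add to each $z_i$ a combination of its predecessors so that the $f_i$ become linearly independent. This does not change $\mathrm{GS}(z_1,\dots,z_k)$.

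Now $e^{\nu_it}z_i(t)\to f_i$. Thus $(v_1,\dots,v_k)\to\mathrm{GS}(f_1,\dots,f_k)$, which is an orthonormal basis of $X_*$ consisting of eigenfunctions. By precompactness, $w(t)$ converges in $\mathcal H^{k+1}$.

*Step 6: openness.* The limit frame satisfies (5.6). In Case I, it also satisfies (5.7), because $B_*<\vartheta_{k+1}$ on $Y_*$ and $\|K(\phi_k)\|\le7|\beta|M_0^2$. These open conditions hold at a large time $T$ for the given solution, and hence for all nearby initial data. Step 1 completes the proof. ∎

### 5.3. Exceptional solutions

The following lemma completes the proof of Theorem 3.1.

**Lemma 5.5.** *The set $\mathcal O\setminus\mathcal G$ is negligible.*

*Proof.* All constants in this proof are absolute.

*Step 1: a countable classification.* For an exceptional solution issued from $\mathcal O$, set
$$a=\min\{j\in\mathcal J:n_Y(j)=k+1\},\qquad b=\min\{j\in\mathcal J:n_X(j)<j\}.$$
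The number $a$ exists by Lemmas 4.5(b) and 4.2(a), and $b\le k+1\le a$. If $a=b$, the solution would be regular. Hence $b<a$, and so $b\le a^-$. By minimality, $Y^f_{a^-}\ne\{0\}$ and $n_X(b^-)=b^-$, where $n_X(0)=0$.

At least one $Z\in\{X,Y\}$ satisfies
$$Z^f_{a^-}\ne\{0\}\quad\text{and}\quad n_Z(b)<b.\tag{5.9}$$
Indeed, if $X^f_{a^-}\ne\{0\}$, take $Z=X$. Otherwise $Y=X\oplus\operatorname{span}\{z\}$ with $z\in Y^f_{a^-}\subset Y^f_b$. Then $n_Y(b)=n_X(b)<b$, and we take $Z=Y$.

Fix $a$, $b$ and the choice of $Z$. Consider the frames on exceptional orbits with these data. Let $\Sigma$ be the set of those frames whose solution satisfies $\|\phi(t)\|_*\le M_0$ for all $t\ge0$ and has $X$ and $Y$ split at the gaps $b^-$, $b$, $a^-$ and $a$.

Every exceptional orbit enters one of these countably many sets at an integer time $T$. It therefore suffices to show that $\Psi^{-1}(\Sigma)$ is negligible, where $\Psi=\Phi_T\circ\mathrm{GS}$ on $\mathcal O$.

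*Step 2: a bound on the separation.* Take two solutions that start in $\Sigma$, and take $\rho,\theta_1,\theta_2,\theta_3$ from Lemma 4.5(c). The number $N=\sup_{t\ge0}e^{-\rho t}D(t)$ is finite because $\rho>0$. Decompose any element of $X$, or of $Y$, as $z_s+z_f$ at gap $a^-$.

- Lemma 5.2(a) applies to $z_s$ with $\theta=\theta_1$ and $j=b^-$. The required subspace is $\tilde X^s_{b^-}(0)$, which has dimension $b^-$.
- Lemma 5.2(b) applies to $z_f$ with $\theta=\theta_3$, $\hat\theta=\theta_2$ and $j=b$. Here $z_f(0)\in Y(0)\subset\mathcal C_a$.

By (4.3) and (5.1), we obtain $N\le C(D(0)+\varepsilon N)$. We require $C\varepsilon\le1/2$, so that $N\le2CD(0)$.

*Step 3: a restriction on the chords of $\Sigma$.* Write $P=P_Z(0)$ and $\tilde P=\tilde P_Z(0)$. For $z\in Z^f_{a^-}$, Lemma 5.2(b) and Step 2 provide $r=z-\tilde z$ with
$$\|r(0)\|\le CD(0)\|z(0)\|,\qquad\|\Pi_br(0)\|\le C\varepsilon D(0)\|z(0)\|.$$
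We have $(P-\tilde P)z(0)=(I-\tilde P)r(0)$, and $\|[\tilde P,\Pi_b]\|\le2\varepsilon$ by (4.3). Thus
$$\|\Pi_b(P-\tilde P)z(0)\|\le C\varepsilon D(0)\|z(0)\|.\tag{5.10}$$

Now fix $p^0\in\Psi^{-1}(\Sigma)$. Let $w^0=\Psi(p^0)$, and let $P^0$ be its projection $P_Z(0)$. By (5.9), we can choose a unit vector $e$ that is the initial value of an element of $Z^f_{a^-}$ for the solution through $w^0$. Then $P^0e=e$ and $\|\Pi_{a^-}e\|\le\varepsilon$.

Consider any frame in $\Sigma$ with $\|P-P^0\|\le\varepsilon$, and decompose $Pe=z_s(0)+z_f(0)$ at gap $a^-$. Since $\|\Pi_{a^-}Pe\|\le2\varepsilon$, (4.3) gives $\|z_s(0)\|\le4\varepsilon$, and so $\|z_f(0)-e\|\le5\varepsilon$. By (5.10), any two frames in $\Sigma$ near $w^0$ satisfy
$$\|\Pi_b(P-\tilde P)e\|\le C_1\varepsilon D(0),\tag{5.11}$$
with an absolute constant $C_1$. Our last requirement on $\varepsilon$ is $C_1\varepsilon<1/8$.

*Step 4: a direction that violates (5.11).* For the solution through $w^0$, we have $n_Z(b)<b$. Hence the range of $\Pi_b$ contains a unit vector $y$ orthogonal to $Z^s_b(0)$. Lemma 4.2(a) and (4.3) give $\|P^0y\|\le2\varepsilon$.

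Define the skew-symmetric operator $\Omega u=\langle e,u\rangle y-\langle y,u\rangle e$, which has norm at most $1$. The curve $\tau\mapsto\exp(\tau\Omega)w^0$ lies in $\mathcal F$. Along it, the projections have derivatives $P_X'=[\Omega,P_X]$ and $P_Y'=[\Omega,P_Y]$ at $\tau=0$. In particular, $P_Z'e=(I-P^0)y$. Therefore
$$\|\Pi_bP_Z'e\|\ge\langle P_Z'e,y\rangle\ge\tfrac12>4C_1\varepsilon\ge C_1\varepsilon\big(\|P_X'\|+\|P_Y'\|\big).$$

By Lemma 3.3(c), there is a unit vector $h\in\mathcal H^{k+1}$ such that the derivatives in the direction $D\Psi(p^0)h$ also satisfy
$$\|\Pi_bP_Z'e\|>C_1\varepsilon\big(\|P_X'\|+\|P_Y'\|\big).$$
The projections of $\Psi(p)$ are $C^1$ functions of $p$. Hence there is $\delta>0$ such that (5.11) fails for the frames $\Psi(p)$ and $\Psi(\tilde p)$ whenever $p\ne\tilde p$ lie in the $\delta$-ball around $p^0$ and the unit direction of $p-\tilde p$ is within $\delta$ of $\pm h$.

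After shrinking $\delta$, the part of $\Psi^{-1}(\Sigma)$ in this ball has no chord in these directions. It is thus the graph of a Lipschitz function on a subset of the hyperplane $h^\perp$, and this function has a Lipschitz extension to $h^\perp$. Since $\mathcal H^{k+1}$ is separable, countably many such balls cover $\Psi^{-1}(\Sigma)$. ∎

## 6. Concluding remarks

For the real GP energy and equal relaxation parameters, the linear stability theorem of [13] was strengthened to generic global convergence of the fully coupled parabolic CGAD. On an interval, the result holds with no bound on the initial data whenever $|\beta|\le c_*k^{1/4}/\log(k+1)$. In dimensions $d\le3$, it holds below a given energy bound, for weak interactions and a simple target eigenvalue. In both cases, all other steady states, periodic orbits and more complicated invariant sets together attract only a negligible subset of $\mathcal O$.

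We do not know whether the exponent $1/4$ is optimal, or whether $\beta_*$ can be chosen independently of $R$. Low indices at strong interaction, multiple target eigenvalues, unequal relaxation parameters and time discretizations are not covered here.

## Appendix A. Proof of Lemma 3.3

(a) Consider (3.3) on all of $\mathcal H^{k+1}$, and read $\langle Aw_i,w_j\rangle$ as a bilinear form. The system is then $\dot w=-Aw+G(w)$, where $G:\mathcal H^{k+1}\to(L^2)^{k+1}$ is a continuous polynomial map.

By the theory of semilinear parabolic equations [8, Sections 3.3–3.4], there is a unique maximal solution, and it depends on the data in a $C^1$ manner. For $t>0$, it is continuous in $D(A)$ and $C^1$ in $L^2$. A bounded solution is global, and its orbit is precompact because $A$ has compact resolvent.

Write (3.3) as $\dot w=-Bw+w\Gamma$. The matrix $\Gamma$ is upper triangular, and $\Gamma+\Gamma^{\mathsf T}=2(\langle Bw_i,w_j\rangle)_{ij}$. Hence the defect $\mathsf E=(\langle w_i,w_j\rangle-\delta_{ij})_{ij}$ satisfies
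$$\dot{\mathsf E}=\Gamma^{\mathsf T}\mathsf E+\mathsf E\Gamma.\tag{A.1}$$
So $\mathcal F$ is invariant.

(b) Let $\dot\Xi=-\Gamma\Xi$ with $\Xi(0)=I$. The matrix $\Xi(t)$ is upper triangular with positive diagonal. The entries of $(z_1,\dots,z_{k+1})=w\Xi$ solve (3.4), and their orthonormalization is $w$.

(c) The derivative of $\mathrm{GS}$ is onto the tangent space of $\mathcal F$. Indeed, $\mathrm{GS}(w\Xi)=w$ for all $w\in\mathcal F$ and every fixed upper triangular $\Xi$ with positive diagonal.

On $\mathcal H^{k+1}$, the derivative $D\Phi_T$ is the solution operator of $\dot h=-Ah+G'(w(t))h$. Suppose that $\ell\in(\mathcal H')^{k+1}$ annihilates its range. Let $y$ solve the adjoint problem
$$\dot y+Ay=G'(w(T-t))^*y,\qquad y(0)=\ell.$$
By duality, $y(T)=0$. Moreover,
$$\|\dot y+Ay\|_{\mathcal H'}\le C\|y\|=C\|A^{1/2}y\|_{\mathcal H'}\quad\text{a.e. on }(0,T),$$
with $C$ depending on the solution $w$.

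We use the backward uniqueness theorem of [2]: if $A$ is positive and self-adjoint in a Hilbert space, and a strong solution of $|\dot y+Ay|\le C|A^{1/2}y|$ vanishes at the final time, then it vanishes identically. By maximal $L^2$ regularity, this applies in $(\mathcal H')^{k+1}$ on every interval $[t_0,T]$ with $t_0>0$. Thus $\ell=0$, and the range of $D\Phi_T$ is dense in $\mathcal H^{k+1}$.

A dense subspace intersects a closed subspace of finite codimension densely. We apply this to the tangent space of $\mathcal F$ at $w(T)$. Finally, the linearization of (A.1) shows that $D\Phi_Th$ is tangent to $\mathcal F$ if and only if $h$ is. This proves (c). ∎

## Appendix B. Proof of Lemma 4.5

**Case II.** Choose $\theta_R>\max\{2R,\lambda_{k+2}\}$ in some gap $j_R$. Let $M_0=\max\{1,\sqrt{2\theta_R}\}$, and let $\mathcal J$ be the set of gap indices in $[1,j_R]$. For small $\beta_*$, Lemma 4.3 applies with $\theta=\theta_R$ and gives (b).

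Let $g$ be one eighth of the smallest width of the gaps in $\mathcal J$. For $a,b$ as in (c), put
$$\rho=\lambda_a-\lambda_b-g,\qquad\theta_1=\lambda_a-2g,\qquad\theta_2=\lambda_a-\frac g2,\qquad\theta_3=\lambda_a+\frac g2.\tag{B.1}$$
Then $\rho>0$, and the shifted levels $\theta_i-\rho$ are $\lambda_b-g$, $\lambda_b+g/2$ and $\lambda_b+3g/2$. All six levels lie in the required gaps. Parts (a) and (c) involve finitely many levels, none of which depends on $\beta$. They are all admissible if $\beta_*$ is small.

**Case I.** Let $M_0=C_0k^{1/4}$, $J=\lceil\delta\sqrt k\rceil$ and $\mathcal J=\{j:j\ge J\}$, where $\delta\in(0,1]$. If $J\ge2$, then $J\le2\delta\sqrt k$, and (2.1) gives $\lambda_J-\lambda_1\le C\delta^2k$. We can therefore fix $\delta=\delta(V)$ so that
$$\lambda_J-\lambda_1\le c_0k/4\qquad\text{for all }k\ge1.$$
Note that $J\le k$. Part (b) follows from Lemma 4.3, condition (4.4) and Lemma 4.4.

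Put $g=c_0J/8$. Every gap in $\mathcal J$ has width at least $8g$. By (4.1), any level $\theta$ in such a gap, at distance at least $g/2$ from the spectrum, satisfies
$$s(\theta)\le C\log(k+1)/\sqrt k.\tag{B.2}$$
The level $\theta_0=\lambda_1-c_0k/8$ also satisfies (B.2), because
$$s(\theta_0)\le C\sum_{i\ge1}(k+i^2-1)^{-1}\le C/\sqrt k.$$
For all these levels,
$$L(M_0)s(\theta)\le C|\beta|\log(k+1)\,k^{-1/4}\le Cc_*.$$
They are thus admissible once $Cc_*\le\varepsilon$. Since $\omega\ge c_0k/2$, this gives (a).

If $b>J$, the choice (B.1) gives (c). If $b=J$, then $b^-=0$. In this case we keep $\rho$, $\theta_2$ and $\theta_3$ from (B.1), and take $\theta_1=\theta_0+\rho$. Then
$$g\le\lambda_a-\theta_1=(\lambda_J-\lambda_1)+g+c_0k/8\le c_0k/2.$$
Gap $a^-=a-1$ has width at least $c_0k$. Hence $\theta_1$ lies in this gap, at distance at least $g$ from the spectrum, and is admissible. ∎
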